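# Near-Optimal State-Based Confidence Bounds for Stochastic Reachability with Value Functions in a Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a safety probability can be certified from one-step observations when the dynamics are arbitrary and only the value functions are known to lie in a ball of a reproducing kernel Hilbert space. For any bounded kernel and any placement of the observations, a convex program measures the information available at each state and input, and reweights the conditional distribution embedding accordingly. The resulting backward recursion has a computable, state-based confidence bound. If the ball contains the constant function one, no estimator does better in the worst case, up to logarithmic factors in the accuracy and the horizon. For the Gaussian kernel in dimension $d$, accuracy $\varepsilon$ over $N$ steps takes about $N^{1+d/2}\varepsilon^{-2}$ observations, and no sampling distribution lowers the exponent of $N$. For $D$ linear features, the worst-case sample complexity under the best non-adaptive design is about $N^{(D+1)/2}\varepsilon^{-2}$.

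## 1 Introduction

Stochastic reachability expresses the safety of an uncertain system as the value of a dynamic program [1, 17]. Without a model, this program must be solved from data, and its output is useful for verification only if it comes with an error bound. Regularity of the dynamics is hard to justify for systems with switching or learned components, so one would like to make assumptions on the value functions alone. *We identify what a given sample can certify under such an assumption, for every kernel, and we construct a confidence bound that attains this limit up to logarithmic factors.*

Data-driven verification is surveyed in [15]. Thorpe and Oishi [18], building on [8], evaluate the reachability recursion with a conditional distribution embedding. Thorpe, Ortiz and Oishi [19] assume that the value functions lie in the unit ball of a reproducing kernel Hilbert space (RKHS), and seek a computable bound that adapts to non-uniform data. They propose one that is linear in the horizon and has no explicit dependence on the dimension. That bound cannot hold as stated: as the regularization parameter grows, both the estimate and the bound tend to zero. Other guarantees for kernel and sieve recursions assume more, namely regularity of the embedding itself or closure of a function class under the Bellman operator [11, 14, 20].

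In reinforcement learning, an assumption on the value functions alone is called realizability. Wang, Foster and Kakade [21] show that it permits errors exponential in the horizon, even with well-conditioned features. Zanette [22] hides the relevant behavior in an unobserved spherical cap, and obtains lower bounds exponential in the dimension for every batch design. Confidence intervals and error bounds under realizability appear in [6, 10, 12], but their size depends on the dynamics. Stability for all dynamics holds when the regression coefficients have $\ell^1$ norm at most one [7, 9], or at most $1+1/N$ [23]. To our knowledge, no earlier result gives matching upper and lower bounds for a prescribed kernel and sample.

Our main contribution is such a pair of bounds, both expressed through one quantity, $I_N$. The upper bound (Theorem 1) needs no coverage or eigenvalue condition, and also applies to the maximal safety probability over finitely many inputs. The lower bound (Theorem 2) applies to all estimators. The proofs use four known ideas: the duality between linear estimators and hardest alternatives [5], the tolerance $1+1/N$ of [23], the total variance argument of [3, 13], and the cap construction of [22]. The new element is a convex program whose solution supplies both the stable estimator and the hard system.

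Section 2 states the problem, and Section 3 proves the two bounds. Section 4 discusses kernels, parameters and scalability. Section 5 derives sample complexities for linear features and the Gaussian kernel, and Section 6 concludes.

## 2 Preliminaries

We write $a_+=\max\{a,0\}$, $\mathbf 1_E$ for the indicator of a set $E$, and $\delta_x$ for the point mass at $x$. All sets and maps are Borel measurable.

### 2.1 System Model & Problem Formulation

Let $(\mathcal X,\mathcal U,Q)$ be a Markov control process [17], and write $z=(x,u)\in\mathcal Z=\mathcal X\times\mathcal U$. Fix a horizon $N$, a set $\mathcal K\subseteq\mathcal X$, known payoffs $h_0,\dots,h_N:\mathcal X\to[0,1]$, and Markov policies $\pi^1,\dots,\pi^A$. Let $\mathcal Z_t(x)=\{(x,\pi_t^a(x)):1\le a\le A\}$. The value functions are $V_N=h_N$ and, for $t<N$,

$$
W_t(z)=\int V_{t+1}(y)\,Q(\mathrm dy\mid z),\qquad
V_t(x)=\begin{cases}\max_{z\in\mathcal Z_t(x)}W_t(z),&x\in\mathcal K,\\ h_t(x),&x\notin\mathcal K.\end{cases}\tag{1}
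$$

With $A=1$, $h_N=\mathbf 1_{\mathcal T}$ and $h_t=0$ for $t<N$, the value $V_0(x_0)$ is the terminal-hitting time safety probability for the safe set $\mathcal K$ and target $\mathcal T$. Other payoffs give first-hitting problems and moving targets. If $\mathcal U$ is finite and the $\pi^a$ are the constant policies, $V_0$ is the maximal safety probability.

**Assumption 1.** The stochastic kernel $Q$ is unknown. We observe $(y_i,z_i)$, $i=1,\dots,M$. Given the locations $z_1,\dots,z_M$, the successors $y_i\sim Q(\cdot\mid z_i)$ are independent.

The locations are arbitrary. If they are random, we condition on them unless stated otherwise.

### 2.2 Value Functions in a Hilbert Space

Let $k$ be a positive semidefinite kernel on $\mathcal Z$ with $0<k(z,z)\le\rho^2$. Let $\mathscr H$ be its RKHS, with norm $\|\cdot\|$, and put $k_z=k(z,\cdot)$.

**Assumption 2.** For a known $R>0$, we have $\|W_t\|\le R$ for $t=0,\dots,N-1$.

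**Remark 1.** In [19] the norm bound is placed on $V_t$. Since $V_t$ contains indicator factors, we place it on $W_t$. Nothing is assumed about the conditional expectation of any other function.

### 2.3 Approximating the Value Functions

Given coefficients $\beta(z)\in\mathbb R^M$, we define $\bar V_t$ by the recursion (1), with $W_t$ replaced by

$$
\bar W_t(z)=\sum_{i=1}^M\beta_i(z)\,\bar V_{t+1}(y_i).\tag{2}
$$

The estimate $\hat r(x_0)$ is $\bar V_0(x_0)$ clipped to $[0,1]$. The usual embedding takes $\beta(z)$ from kernel ridge regression. We keep (2) and change the coefficients.

## 3 Finite Sample Bounds

An error in $\bar V_{t+1}$ can be multiplied by $\sum_i|\beta_i(z)|$ in (2). Over $N$ steps, this sum should therefore exceed one by at most $O(1/N)$, while the bias and variance remain small. We first define coefficients with these properties and bound their one-step error. We then accumulate the errors, and finally show that the result cannot be substantially improved.

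### 3.1 Information and the Reweighted Embedding

**Definition 1 (Information).** For real $n\ge1$, let $\kappa_n=n/(n+1)$ and

$$
J_n(f)=\frac{\|f\|^2}{R^2}+\sum_{i=1}^M\big(f(z_i)^2-\kappa_n\big)_+,\qquad
I_n(z)=\min_{f\in\mathscr H,\ f(z)=1}J_n(f).\tag{3}
$$

With $\kappa_n$ replaced by zero, $I_n(z)$ would be the reciprocal of a Gaussian process posterior variance. To interpret the threshold, regard $f$ as the shape of a possible error. Where $f^2\le\kappa_n$, this error can be explained by a slightly smaller error one step later, so an observation there is no evidence against it.

Fix $z$, and write $\kappa=\kappa_N$ and $I=I_N(z)$. The functional $J_N$ is continuous and strongly convex, so it has a unique constrained minimizer $f$. Put $f_i=f(z_i)$. The optimality condition provides $\Lambda\in\mathbb R$ and $w\in[0,1]^M$ such that

$$
\frac f{R^2}+\sum_iw_if_i\,k_{z_i}=\Lambda k_z,\tag{4}
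$$

where $w_i=1$ if $f_i^2>\kappa$ and $w_i=0$ if $f_i^2<\kappa$. We take the admissible $w$ of least Euclidean norm, which is a measurable choice. The inner product of (4) with $f$ gives

$$
\Lambda=\frac{\|f\|^2}{R^2}+\sum_iw_if_i^2=I+\kappa\sum_iw_i>0.\tag{5}
$$

Define

$$
s(z)=1/\Lambda,\qquad\beta_i(z)=s(z)\,w_if_i,\qquad p_i(z)=\sqrt\kappa\,|\beta_i(z)|.\tag{6}
$$

By (4), $\sum_i\beta_i(z)Y_i$ is the value at $z$ of the minimizer of $\sum_iw_i(Y_i-g(z_i))^2+\|g\|^2/R^2$. Thus (6) is a conditional distribution embedding with observation weights that depend on $z$, and $s(z)$ is its posterior variance.

**Lemma 1.** *The coefficients (6) have the following properties.*

*(a) If $\|g\|\le R$, then $|g(z)-\sum_i\beta_ig(z_i)|\le s\sqrt I$.*

*(b) $\sum_ip_i\le1-sI/2$.*

*(c) We can write $\beta_i=\beta_i'+\beta_i''$, with both parts of the same sign, so that $|\beta_i'|\le s$, $(\beta_i')^2\le sp_i$ and $\sum_i(\beta_i'')^2\le s^2I$.*

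**Proof.** By (4), $k_z-\sum_i\beta_ik_{z_i}=sf/R^2$. Since $\|f\|\le R\sqrt I$, this gives (a). For (b), use $2\sqrt\kappa|f_i|\le f_i^2+\kappa$ and (5):

$$
\sum_ip_i\le\frac s2\Big(\sum_iw_if_i^2+\kappa\sum_iw_i\Big)\le\frac s2(2\Lambda-I).
$$

For (c), let $\beta_i'=sw_i\sqrt\kappa\,\operatorname{sign}f_i$. If $w_i>0$ then $|f_i|\ge\sqrt\kappa$. Hence the two parts have the same sign, and $|\beta_i'|\le\min\{s\sqrt\kappa,|\beta_i|\}$. Finally, $(\beta_i'')^2\le s^2(|f_i|-\sqrt\kappa)_+^2\le s^2(f_i^2-\kappa)_+$. ∎

### 3.2 Error of a Single Step

We use two standard inequalities.

**Lemma 2 (Bernstein and Hoeffding, see [4]).** *Let $Y_i\in[0,1]$ be independent, let $a_i\in\mathbb R$ and $L>0$, and put $T=\sum_ia_i(Y_i-\mathbb EY_i)$. Each of the following holds with probability at least $1-2e^{-L}$:*

$$
|T|\le\sqrt{2L\sum\nolimits_ia_i^2\operatorname{Var}Y_i}+\tfrac23L\max_i|a_i|,\qquad|T|\le\sqrt{\tfrac L2\sum\nolimits_ia_i^2}.
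$$

Fix $x_0\in\mathcal K$ and $\delta\in(0,1)$, and let $L=\log(8NA(M+1)/\delta)$. With $s$, $p_i$ and $I$ evaluated at $z$, define

$$
v_t(z)=\sum_ip_i\operatorname{Var}_{Q(\cdot\mid z_i)}(V_{t+1}),\qquad b_t(z)=\sqrt{2Ls\,v_t(z)}+2Ls+3s\sqrt{LI}.
$$

**Lemma 3.** *With probability at least $1-\delta$, for all $t<N$, $x\in\{x_0,y_1,\dots,y_M\}$ and $z\in\mathcal Z_t(x)$,*

$$
\Big|\sum_i\beta_iV_{t+1}(y_i)-W_t(z)\Big|\le b_t(z),\tag{7}
$$

$$
v_t(z)\le\sum_ip_iV_{t+1}(y_i)^2-W_t(z)^2+\frac1N+2b_t(z).\tag{8}
$$

**Proof.** If $x=y_j$, condition on $y_j$. The coefficients are then fixed, and the other successors remain independent. In the centered sums below, the term $i=j$ is at most $|\beta_j|\le s+s\sqrt I$ in absolute value. If $x=x_0$, no term needs to be removed.

For the remaining terms, apply Bernstein's inequality to $\beta'$ and Hoeffding's inequality to $\beta''$. By Lemma 1(c) and $L\ge1$, with probability at least $1-4e^{-L}$,

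$$
\Big|\sum_i\beta_i\big(V_{t+1}(y_i)-W_t(z_i)\big)\Big|\le\sqrt{2Lsv_t}+2Ls+2s\sqrt{LI}\le b_t-s\sqrt I.
$$

Lemma 1(a) now gives (7).

Repeat the argument with the coefficients $p_i=\sqrt\kappa(|\beta_i'|+|\beta_i''|)$ and the function $V_{t+1}^2$, whose variance is at most four times that of $V_{t+1}$. With probability at least $1-4e^{-L}$,

$$
\sum_ip_i\int V_{t+1}^2\,\mathrm dQ(\cdot\mid z_i)\le\sum_ip_iV_{t+1}(y_i)^2+2(b_t-s\sqrt I).
$$

By the Cauchy–Schwarz inequality, Lemma 1(a,b) and $0\le W_t\le1$,

$$
\sum_ip_iW_t(z_i)^2\ge\kappa\Big(\sum_i\beta_iW_t(z_i)\Big)^2\ge W_t(z)^2-\frac1N-2s\sqrt I.
$$

Subtracting gives (8). The total failure probability is at most $8NA(M+1)e^{-L}=\delta$. ∎

### 3.3 Confidence Bound on the Safety Probability

The bound is computed by a second backward recursion. Set $S_N=0$ and

$$
S_t(x)=\mathbf 1_{\mathcal K}(x)\max_{z\in\mathcal Z_t(x)}\Big[s(z)+\sum_ip_i(z)S_{t+1}(y_i)\Big],\qquad B(x_0)=14\sqrt{L\,S_0(x_0)}.\tag{9}
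$$

This adds up posterior variances along the estimated trajectories from $x_0$. A poorly sampled region contributes only to the extent that those trajectories reach it.

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$,*

$$
|\hat r(x_0)-V_0(x_0)|\le B(x_0).
$$

*Moreover, $B(x_0)\le20\sqrt{L/I_*}$, where $I_*$ is the minimum of $I_N(z)$ over $z\in\mathcal Z_t(x)$, $t<N$ and $x\in\mathcal K\cap\{x_0,y_1,\dots,y_M\}$.*

**Proof.** Fix a sample for which (7) and (8) hold, and let $\eta=\sqrt{LS_0(x_0)}$. We may assume $\eta<1/14$, since otherwise $B(x_0)\ge1$.

*Step 1: an auxiliary chain.* Let $\Delta_t=|\bar V_t-V_t|$, which vanishes outside $\mathcal K$ and at $t=N$. For $x\in\mathcal K$, choose $\zeta_t(x)\in\mathcal Z_t(x)$ to maximize $\bar W_t$ if $\bar V_t(x)\ge V_t(x)$, and to maximize $W_t$ otherwise. Put $\Gamma_t(x)=V_t(x)-W_t(\zeta_t(x))\ge0$. In both cases, for $x\in\mathcal K\cap\{x_0,y_1,\dots,y_M\}$ and $z=\zeta_t(x)$,

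$$
\Delta_t(x)+\Gamma_t(x)\le|\bar W_t(z)-W_t(z)|\le b_t(z)+\kappa^{-1/2}\sum_ip_i(z)\Delta_{t+1}(y_i).\tag{10}
$$

Define a chain with $X_0=x_0$ and $Z_t=\zeta_t(X_t)$. At time $t$, draw the index $i$ with probability $p_i(Z_t)$, and draw no index with the remaining probability. If $i$ is drawn, $y_i\in\mathcal K$ and $t+1<N$, set $X_{t+1}=y_i$. Otherwise stop.

Write $\langle\cdot\rangle$ for the expected sum of a quantity over the lifetime of this chain, as in $\langle b\rangle=\mathbb E\sum_tb_t(Z_t)$. By (9), $\langle s\rangle\le S_0(x_0)$. By Lemma 1(b), the chain stops with probability at least $sI/2$ at each step, so $\langle sI\rangle\le2$.

*Step 2: accumulated error.* Multiply (10) by $\kappa^{-t/2}\in[1,\sqrt e]$, take expectations along the chain, and sum over $t$. This gives

$$
\Delta_0(x_0)+\langle\Gamma\rangle\le\sqrt e\,\langle b\rangle.\tag{11}
$$

By the Cauchy–Schwarz inequality and Step 1,

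$$
\langle b\rangle\le\eta\sqrt{2\langle v\rangle}+2\eta^2+3\sqrt2\,\eta\le\eta\sqrt{2\langle v\rangle}+4.4\,\eta.\tag{12}
$$

*Step 3: accumulated variance.* Sum (8) along the chain. If the chain continues to $y_i$, then $V_{t+1}(y_i)^2\le W_{t+1}(Z_{t+1})^2+2\Gamma_{t+1}(y_i)$. If it stops, which happens once, we use $V_{t+1}^2\le1$. The terms $W_t(Z_t)^2$ telescope, so by (11),

$$
\langle v\rangle\le2+2\langle\Gamma\rangle+2\langle b\rangle\le2+6\langle b\rangle.
$$

Hence $\sqrt{2\langle v\rangle}\le2+3\langle b\rangle$. Substituting into (12) and using $\eta<1/14$ gives $\langle b\rangle\le8.2\,\eta$. By (11), $\Delta_0(x_0)\le14\eta$, and clipping does not increase the error.

*Step 4: size of the bound.* If $S_{t+1}(y_i)\le2/I_*$ for all $i$, Lemma 1(b) bounds the bracket in (9) by $s+(1-sI/2)\,2/I_*\le2/I_*$. By induction, $S_0(x_0)\le2/I_*$. ∎

### 3.4 A Matching Lower Bound

In this subsection, $A=1$ and the policy $\pi$ is stationary. We also make the following assumption.

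**Assumption 3.** The constant function $1$ belongs to $\mathscr H$, with $\|1\|\le R$. The set $\mathcal X\setminus\mathcal K$ contains at least four points.

For $R\ge1$, the first condition is met by adding $1$ to the kernel.

We use the two-point method in the following form. Suppose two laws differ only in a branch of probability $p$, in which a coin has success probability $\frac12+a$ or $\frac12-a$, with $|a|\le\frac14$. Their Kullback–Leibler divergence is then at most $22pa^2$. If two laws of the whole sample have divergence at most $\frac12$, Pinsker's inequality bounds their total variation distance by $\frac12$. Under one of them, any estimator then errs by at least half the difference of the true values, with probability at least $\frac14$.

**Lemma 4.** *Let Assumption 3 hold, and let $n=N/(8\log(16MN))\ge1$. Let $x_0\in\mathcal K$, let $f\in\mathscr H$ satisfy $f(x_0,\pi(x_0))=1$, and let $J\ge J_n(f)$. There are payoffs and two stochastic kernels satisfying Assumption 2 such that, under one of them, any given estimator of $V_0(x_0)$ errs by at least*

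$$
c_0=\frac1{16\rho R\sqrt J}
$$

*with probability at least $\frac14$. For random locations and a fixed $f$, it suffices that $J\ge\mathbb EJ_n(f)$.*

**Proof.** Write $\kappa=\kappa_n$, and put

$$
\iota=\frac1{8MN},\qquad g=\frac{2(1-\iota)}{1+\sqrt\kappa},\qquad F=\frac{1+f}{1+\sqrt\kappa},\qquad q=(1-|1-F|)_+.
$$

We have $\log\frac2{1+\sqrt\kappa}\ge\frac{1-\sqrt\kappa}2\ge\frac1{8n}$ and $(1-\iota)^N\ge\frac12$. Therefore $g^N\ge1/\iota$.

Let $\theta=0$ where $0\le F\le1$, let $\theta=2$ where $1<F\le2$, and let $\theta=F$ elsewhere. Then

$$
q+(1-q)\theta=F,\qquad(1-q)\theta^2\le4(f^2-\kappa)_+.\tag{13}
$$

The identity is immediate. For the inequality there are three cases.

- If $1<F\le2$, the left side is $4(F-1)\le4(f-\sqrt\kappa)$, and $f+\sqrt\kappa\ge1$.
- If $F>2$, it is $F^2\le4(F-1)^2\le4(f-\sqrt\kappa)^2$.
- If $F<0$, then $f<-1$, and it is $F^2\le(|f|-1)^2\le f^2-1$.

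Also, $1\le\|f\|_\infty\le\rho R\sqrt J$, $|\theta|\le2\|f\|_\infty$ and $\rho R\ge1$. Hence $c_0\le\frac1{16}$, $c_0\sqrt J\le\frac1{16}$ and $c_0|\theta|\le\frac18$.

Choose distinct points $e_\pm,e'_\pm$ outside $\mathcal K$. Set $h_t(e_\pm)=(1\pm g^{-t})/2$ and $h_N(e'_\pm)=(1\pm1)/2$, and let all other payoff values be $\frac12$. For $c\in\{c_0,-c_0\}$, let $Q_c(\cdot\mid z)$ have three branches.

1. With probability $(1-\iota)q(z)$, move to $x_0$.
2. With probability $(1-\iota)(1-q(z))$, move to $e_\pm$ with conditional probabilities $\frac12\pm c\,\theta(z)$.
3. With probability $\iota$, move to $e'_\pm$ with conditional probabilities $\frac12\pm c\,(1-\iota)q(z)g^{-N}/\iota$.

We claim that

$$
W_t=\tfrac12+c\,g^{-t}\,\tfrac{1+f}2\qquad(t<N).
$$

Use backward induction. If $t+1<N$, then $V_{t+1}(x_0)=\frac12+cg^{-t-1}$. The three branches contribute $(1-\iota)cg^{-t-1}$ times $q$, $(1-q)\theta$ and $0$, respectively, to $W_t-\frac12$. If $t+1=N$, the first and third contributions are exchanged. In both cases the claim follows from (13).

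Consequently $\|W_t\|\le\frac R2+\frac{c_0}2(R+R\sqrt J)\le R$ and $V_0(x_0)=\frac12+c$. By (13), the divergence between the two laws of the sample is at most $22c_0^2(4J+M\iota)<\frac12$. ∎

We can now state the main result. Fix the kernel, $R$, $\mathcal K$, $\pi$ and the locations. Call an accuracy $\varepsilon$ *attainable* if, for all payoffs and all $x_0\in\mathcal K$, some estimator is within $\varepsilon$ of $V_0(x_0)$ with probability at least $\frac45$, for every $Q$ satisfying Assumption 2. Let $\mathcal R_N$ be the infimum of the attainable accuracies, and let $\mathcal I_n=\inf_{x\in\mathcal K}I_n(x,\pi(x))$.

**Theorem 2.** *Let Assumption 3 hold, and let $n=N/(8\log(16MN))\ge1$. For every such kernel and every set of locations,*

$$
\frac1{16\rho R\sqrt{\mathcal I_n}}\ \le\ \mathcal R_N\ \le\ 20\sqrt{\frac{\log(40N(M+1))}{\mathcal I_N}}.
$$

**Proof.** The upper bound is Theorem 1 with $\delta=\frac15$. For the lower bound, apply Lemma 4 to the minimizer in (3) at each $(x_0,\pi(x_0))$. ∎

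**Remark 2.** The comparison also holds state by state. In the systems of Lemma 4, every successor in $\mathcal K$ equals $x_0$, so the upper and lower bounds both involve only the information at $(x_0,\pi(x_0))$.

**Remark 3.** The two sides use horizons that differ by a logarithmic factor, and they can be far apart if $\mathcal I_n$ drops abruptly in $n$. In general, the theorem determines the longest certifiable horizon up to this factor and the stated factors in the accuracy. In Sections 5.1 and 5.2, the resulting gap in sample size is polylogarithmic.

The following form of the lower bound is convenient. We use the term attainable for random locations as well.

**Corollary 1.** *Let Assumption 3 hold, and let $p\ge0$. Suppose that for every $n\ge1$ there are $x_0\in\mathcal K$ and $f$ with $f(x_0,\pi(x_0))=1$ and $\mathbb EJ_n(f)\le C(1+Mn^{-1-p})$. There is $c=c(C,\rho R,p)>0$ such that an accuracy $\varepsilon\le c$ is attainable only if*

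$$
M\ge\frac c{\varepsilon^2}\Big(\frac N{\log(16MN)}\Big)^{1+p}.
$$

**Proof.** Take $n=N/(8\log(16MN))$. If $n\ge1$, Lemma 4 gives $C(1+Mn^{-1-p})\ge(16\rho R\varepsilon)^{-2}$, which implies the claim. If $n<1$, consider two systems that leave $\mathcal K$ at once, collecting payoff one with probability $\frac12\pm2\varepsilon$ and zero otherwise. Their $W_t$ are constant, and distinguishing them requires $M\ge c\varepsilon^{-2}$. ∎

## 4 Kernel and Parameter Selection

### 4.1 Kernel Selection

In [19], kernels are compared through a weighted Rademacher complexity. Theorem 2 shows that $\mathcal I_N$ is the criterion that governs the worst-case error. It depends on the locations and not on the successors. One may therefore maximize it over any family of pairs $(k,R)$ that satisfy Assumption 2, without affecting the confidence level.

### 4.2 Parameter Selection

No regularization parameter has to be tuned, since (3) chooses the weights from $N$, $R$ and the locations. The radius $R$ is prior knowledge. Overestimating it preserves validity and lowers the information.

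### 4.3 Scalability

The minimizer in (3) lies in the span of $k_z,k_{z_1},\dots,k_{z_M}$, so (3) is a convex program in $M+1$ variables. For stationary policies it is solved at $A(M+1)$ points. The recursions (2) and (9) then take $O(NAM^2)$ operations.

The dimension enters this computation only through kernel evaluations. It does, however, enter the number of observations, through the exponent of the horizon. In the next statement the system is in closed loop, so $\mathcal Z=\mathcal X$.

**Proposition 1.** *Let $\mathcal X=[-2,2]^d$, $\mathcal K=[-1,1]^d$, $R\ge1$ and $k(x,x')=1+\psi(x-x')$, where $\psi$ is the characteristic function of a symmetric probability density. For every distribution of the locations, the hypothesis of Corollary 1 holds with $p=d/2$.*

**Proof.** The function $\psi^2$ is also the characteristic function of a density, so $\psi(x)^2\le1-c\min\{|x|^2,1\}$ for some $c>0$. Take $f=\psi(\cdot-x_0)$, which has norm at most one. Each summand in $J_n(f)$ is at most $1/n$. For $x_0$ uniform on $\mathcal K$, it is nonzero with probability at most $Cn^{-d/2}$. Some $x_0$ does at least as well as the average. ∎

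## 5 Examples

We now compute the least sample size $M^*$ for which accuracy $\varepsilon$ is attainable. The notation $\approx$ means equality up to constants and powers of $\log(N/\varepsilon)$, for all sufficiently small $\varepsilon$. Constants may depend on the dimension and the other fixed parameters of each example.

The upper bounds rest on one observation. Since $\kappa_N\le1-\frac1{2N}$,

$$
J_N(f)\ge\frac1{4N}\,\#\Big\{i:|f(z_i)|\ge1-\frac1{8N}\Big\}.\tag{14}
$$

By Theorem 1 with $\delta=\frac1{10}$, it suffices to show that the information is at least $J_*=400L/\varepsilon^2$.

### 5.1 Linear Features

Let $k(z,z')=1+\phi(z)^\top\phi(z')$ and $R\ge1$, where $\phi(\mathcal Z)$ is a compact subset of the unit ball of $\mathbb R^D$.

**Theorem 3.** *For every such $\phi$, there is a design with $O(N^{(D+1)/2}L\varepsilon^{-2})$ locations for which $B(x_0)\le\varepsilon$. Suppose also that $x\mapsto\phi(x,\pi(x))$ maps $\mathcal K$ onto the unit sphere and that Assumption 3 holds. Then, under the best non-adaptive design,*

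$$
M^*\approx N^{(D+1)/2}\varepsilon^{-2}.
$$

**Proof.** We use the existence of small coresets for directional width [2]. Every compact subset of $\mathbb R^D$ contains at most $C_D\eta^{-(D-1)/2}$ points on which each affine function retains a fraction $1-\eta$ of its oscillation. The statement for finite sets extends to compact sets by taking limits.

Apply this to $\phi(\mathcal Z)$ with $\eta=1/(16N)$, and observe each selected point $\lceil4NJ_*\rceil$ times. Any $f\in\mathscr H$ is affine in $\phi$ and has oscillation at most $2\|f\|_\infty$. If $f(z)=1$, some selected point therefore has $|f|\ge(1-2\eta)\|f\|_\infty\ge1-\frac1{8N}$. By (14), $I_N(z)\ge J_*$.

For the lower bound, take $f=\vartheta^\top\phi$ with $\vartheta$ uniform on the sphere, and choose $x_0$ with feature $\vartheta$. Each summand of $J_n(f)$ is at most $1/n$, and is nonzero with probability at most $C_Dn^{-(D-1)/2}$. Corollary 1 applies with $p=(D-1)/2$. ∎

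Thus the cap obstruction of [22], combined with sampling noise, is the only obstruction in this model.

### 5.2 Gaussian Kernel

Consider a closed-loop system with $\mathcal X=[-2,2]^d$ and $\mathcal K=[-1,1]^d$. Let $k_\sigma(x,x')=\exp(-|x-x'|^2/2\sigma^2)$, $k=1+k_\sigma$ and $R\ge1$. The locations are i.i.d. and uniform on $[-1-\tau,1+\tau]^d$, with margin $\tau\in[0,1]$. The integrator experiment in [19] uses $\tau=0.1$.

**Theorem 4.** *In this setting,*

$$
M^*\approx\begin{cases}N^{1+d/2}\,\varepsilon^{-2},&\tau>0,\\ N^{1+d}\,\varepsilon^{-2},&\tau=0.\end{cases}
$$

**Proof.** Let $p=d/2$ if $\tau>0$, and $p=d$ if $\tau=0$.

*Lower bound.* For $\tau>0$, use Proposition 1. For $\tau=0$, take the corner $x_0=(1,\dots,1)$ and $f=k_\sigma(2x_0,\cdot)/k_\sigma(2x_0,x_0)$. On $\mathcal K$ we have $0\le f(x)\le\exp(-\|x-x_0\|_1/\sigma^2)$. Hence $\mathbb EJ_n(f)\le C(1+Mn^{-1-d})$, and Corollary 1 applies.

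*Upper bound.* Suppose that $f$ equals one somewhere in $\mathcal K$ and $J_N(f)<J_*$. Let $\ell=\lceil\log(\rho R\sqrt{J_*})\rceil$, so that $\|f\|$ and $\|f\|_\infty$ are at most $e^\ell$.

The function $f$ extends to an entire function, bounded by $C\|f\|$ on any fixed polydisc [16]. By Cauchy's estimates, it has a Taylor polynomial $P$ of degree at most $C\ell$ with $\|f-P\|_{C^2(\mathcal X)}\le1$. We use Markov's inequality: a polynomial of degree $m$ on an interval of length $2r$ satisfies $\max|P'|\le m^2r^{-1}\max|P|$.

If $\tau=0$, let $x^*$ maximize $|f|$ on $\mathcal K$. Then $|P|\le2|f(x^*)|$ on $\mathcal K$, so $|\nabla f|\le C\ell^2|f(x^*)|$ there. Hence $|f|\ge1-\frac1{8N}$ on a cube in $\mathcal K$ of side $c/(\ell^2N)$.

If $\tau>0$, let $m_j$ be the maximum of $|f|$ on $(1+\tau j/\ell)\mathcal K$. Since $1\le m_0$ and $m_\ell\le e^\ell$, some $j<\ell$ has $m_{j+1}\le e\,m_j$. Let $x^*$ attain $m_j$. On the ball of radius $\tau/\ell$ about $x^*$ we have $|P|\le4m_j$. Applying Markov's inequality twice bounds the second derivative of $f$ along each diameter by $C\ell^6m_j$.

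Now consider the ball of radius $c/(\ell^3\sqrt N)$ about $x^*$. On the half where the linear Taylor term does not decrease $|f|$, we obtain $|f|\ge(1-\frac1{8N})m_j$.

In both cases, the set $\{|f|\ge1-\frac1{8N}\}$ contains a cell of a uniform grid that does not depend on $f$. Each cell has probability at least $c\ell^{-3d}N^{-p}$. If $M\ge C\ell^{3d}N^{1+p}J_*$, Chernoff's bound shows that every cell contains at least $4NJ_*$ locations, except with probability at most $Me^{-NJ_*}\le\frac1{10}$. On this event, (14) rules out every such $f$. ∎

In the worst case, sampling slightly beyond the safe set thus saves a factor of about $N^{d/2}$.

### 5.3 The Time-Invariant Terminal-Hitting Problem

Lemma 4 uses time-varying payoffs and the constant function. We finally show that neither is responsible for the exponent $1+d/2$. The next result concerns a fixed safe set, a fixed target and the plain Gaussian kernel, as in [19]. It includes the unit ball $R=1$. The upper bound of Theorem 4 applies here too, since the ball for $k_\sigma$ is contained in a ball for $1+k_\sigma$.

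**Theorem 5.** *Let $\mathcal X$ and $\mathcal K$ be as in Section 5.2, let $k=k_\sigma$, and let $R,\gamma>0$. There are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$ and $\varepsilon\le c$, and let the locations be i.i.d. from any distribution $\mu$. Then there are a target $\mathcal T$ and a state $x_0$ for which estimating the terminal-hitting time safety probability within $\varepsilon$, with probability $\frac45$ for every $Q$ satisfying Assumption 2, requires*

$$
M\ge c\,N^{1+d/2-\gamma}\,\varepsilon^{-2}.
$$

**Proof.** Let $m=1+\lceil d^2/(8\gamma)\rceil$, $N_0=m$, $G=N^{2\gamma/d}$ and $r=1-1/N$. Choose a set $\mathcal A$ of distinct anchors $\xi_*,\xi_0,\dots,\xi_{m-1},\zeta_1,\dots,\zeta_m$ in $[-\frac12,\frac12]^d$, and a point $\dagger\in\mathcal X\setminus\mathcal K$. Let $\varrho(x)$ be the distance from $x$ to $\mathcal A$.

*Step 1: a partition of unity.* We construct $\varphi_y\in\mathscr H$, $y\in\mathcal A$, with $\varphi_y(y')=\mathbf 1\{y=y'\}$ on $\mathcal A$. Writing $\varphi_\dagger=1-\sum_{y\in\mathcal A}\varphi_y$, we also require that, for some $c_1>0$,

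$$
\varphi_y(x)\ge c_1\varrho(x)^2\qquad(y\in\mathcal A\cup\{\dagger\},\ x\in[-3,3]^d).
$$

The smooth functions $|x-y|^{-2}/(1+\sum_{y'\in\mathcal A}|x-y'|^{-2})$ have all these properties except membership in $\mathscr H$. The space $\mathscr H$ contains all polynomials multiplied by $e^{-|x|^2/2\sigma^2}$ [16], so it is dense in $C^2([-3,3]^d)$. We may therefore approximate these functions in $C^2$ while keeping their values and gradients on $\mathcal A$. By Taylor's theorem, the errors are arbitrarily small multiples of $\varrho^2$, as required.

Translate the anchors and the $\varphi_y$ by a common vector in $[-\frac12,\frac12]^d$. The norms in the RKHS on $\mathbb R^d$ do not change. By averaging over the translation, we can arrange that

$$
\mu(E)\le C(G/N)^{d/2},\qquad E=\{x:c_1\varrho(x)^2<G/N\}.
$$

*Step 2: a chain on the anchors.* Let $\mathcal T=\{\xi_*\}$ and $x_0=\zeta_m$. Fix $b\in(0,1]$ with $b\sum_{y\in\mathcal A}\|\varphi_y\|\le R$. Put $\nu_0=b\delta_{\xi_*}+(1-b)\delta_{\xi_0}$ and $\nu_j=\delta_{\xi_j}$ for $j\ge1$. For $|\alpha|\le\frac14$, let $\alpha_j=\alpha G^{j-m}$ and define

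$$
\begin{aligned}
P(\xi_*)=P(\xi_0)&=r\nu_0+\tfrac1N\delta_\dagger,\\
P(\xi_j)&=r\delta_{\xi_j}+\tfrac1N\nu_{j-1}&&(1\le j<m),\\
P(\zeta_j)&=r\delta_{\zeta_j}+\tfrac1N\big[(\tfrac12+\alpha_j)\nu_{j-1}+(\tfrac12-\alpha_j)\delta_\dagger\big]&&(1\le j\le m).
\end{aligned}
$$

Let $g_t(y)$ be the probability of being at $\xi_*$ after $t$ steps from $y$ without visiting $\dagger$. By induction on $t$,

$$
\int g_t\,\mathrm d\nu_j=b\binom tjN^{-j}r^{t-j},\qquad g_t(\zeta_j)=(\tfrac12+\alpha_j)\,b\binom tjN^{-j}r^{t-j}.\tag{15}
$$

In particular, $g_t\le b$ on $\mathcal A$ for $t\ge1$.

For $j\ge2$, define the signed measure

$$
\tilde P(\zeta_j)=r\delta_{\zeta_j}+\tfrac1N\big[G\delta_{\zeta_{j-1}}+\tfrac{1-G}2(\delta_{\xi_{j-1}}+\delta_\dagger)\big].
$$

It has total mass one and does not depend on $\alpha$. By (15) and $\alpha_j=G\alpha_{j-1}$, it integrates every $g_t$ exactly as $P(\zeta_j)$ does. At the other anchors, let $\tilde P=P$.

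*Step 3: extension to the state space.* For $x\in E$, set

$$
Q(\cdot\mid x)=\varphi_\dagger(x)\delta_\dagger+\sum_{y\in\mathcal A}\varphi_y(x)P(y).
$$

For $x\notin E$, use $\tilde P$ in place of $P$. The negative mass at each $\xi_{j-1}$ and at $\dagger$ is then at most $G/(2N)$. It is covered by $r\varphi_{\xi_{j-1}}(x)\ge G/(2N)$ and $\varphi_\dagger(x)\ge G/N$, respectively. Thus $Q$ is a stochastic kernel.

By induction, $V_{N-t}=g_t$ on $\mathcal A$, and $W_{N-t}=\sum_{y\in\mathcal A}g_t(y)\varphi_y$ on $\mathcal X$ for $t\ge1$. Assumption 2 holds by the choice of $b$.

*Step 4: two hypotheses.* Compare the parameters $\alpha$ and $-\alpha$. By (15), the two safety probabilities differ by at least $\alpha bm^{-m}/2$. This exceeds $2\varepsilon$ for $\alpha=8m^m\varepsilon/b$, which is at most $\frac14$ when $\varepsilon$ is small.

On $E$, the two transition laws differ only in branches of total probability at most $1/N$. Outside $E$, they differ only in the branch involving $\alpha_1$. The divergence between the laws of the sample is therefore at most

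$$
\frac{22M}N\big(\mu(E)\,\alpha^2+\alpha_1^2\big)\le CM\varepsilon^2N^{-1-d/2+\gamma},
$$

where we used $G^{2(m-1)}\ge N^{d/2}$. The required accuracy is impossible unless this exceeds $\frac12$. ∎

## 6 Conclusion

When only the value functions are constrained, a single convex program describes what a sample can certify, up to logarithmic factors in the accuracy and the horizon. Its multipliers define a reweighted embedding with a valid state-based confidence bound, and its minimizer defines a system on which every estimator incurs a comparable error. For the Gaussian kernel, the dependence on the accuracy is nearly parametric, while the dimension appears in the exponent of the horizon. Removing the logarithmic gap in Theorem 2, and extending Theorem 1 to observations taken along a single trajectory, remain open.

## References

[1] A. Abate, M. Prandini, J. Lygeros, and S. Sastry. Probabilistic reachability and safety for controlled discrete time stochastic hybrid systems. *Automatica*, 44(11):2724–2734, 2008.

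[2] P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan. Geometric approximation via coresets. In *Combinatorial and Computational Geometry*, MSRI Publications 52, 2005.

[3] M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91:325–349, 2013.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22(1):238–270, 1994.

[6] Y. Feng, Z. Tang, N. Zhang, and Q. Liu. Non-asymptotic confidence intervals of off-policy evaluation: Primal and dual bounds. In *ICLR*, 2021.

[7] G. J. Gordon. Stable function approximation in dynamic programming. In *ICML*, 1995.

[8] S. Grünewälder, G. Lever, L. Baldassarre, M. Pontil, and A. Gretton. Modelling transition dynamics in MDPs with RKHS embeddings. In *ICML*, 2012.

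[9] G. Lever, J. Shawe-Taylor, R. Stafford, and C. Szepesvári. Compressed conditional mean embeddings for model-based reinforcement learning. In *AAAI*, 2016.

[10] X. Li and N. Jiang. Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474, 2026.

[11] Z. Li, D. Meunier, M. Mollenhauer, and A. Gretton. Optimal rates for regularized conditional mean embedding learning. In *NeurIPS*, 2022.

[12] J. C. Perdomo, A. Krishnamurthy, P. Bartlett, and S. Kakade. A complete characterization of linear estimators for offline policy evaluation. *Journal of Machine Learning Research*, 24, 2023.

[13] T. Ren, J. Li, B. Dai, S. S. Du, and S. Sanghavi. Nearly horizon-free offline reinforcement learning. In *NeurIPS*, 2021.

[14] L. Romao, A. R. Hota, and A. Abate. Distributionally robust optimal and safe control of stochastic systems via kernel conditional mean embedding. In *IEEE Conference on Decision and Control*, 2023.

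[15] B. Samari, A. Abate, A. Girard, M. Zamani, A. Nejati, and A. Lavaei. Data-driven formal methods for complex dynamical systems: A survey. arXiv:2607.27908, 2026.

[16] I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52(10):4635–4643, 2006.

[17] S. Summers and J. Lygeros. Verification of discrete time stochastic hybrid systems: A stochastic reach-avoid decision problem. *Automatica*, 46(12):1951–1961, 2010.

[18] A. J. Thorpe and M. M. K. Oishi. Model-free stochastic reachability using kernel distribution embeddings. arXiv:1908.00697, 2019.

[19] A. J. Thorpe, K. R. Ortiz, and M. M. K. Oishi. State-based confidence bounds for data-driven stochastic reachability using Hilbert space embeddings. arXiv:2010.08036, 2020.

[20] J. Wang, Z. Qi, and R. K. W. Wong. A fine-grained analysis of fitted Q-evaluation: Beyond parametric models. In *ICML*, 2024.

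[21] R. Wang, D. P. Foster, and S. M. Kakade. What are the statistical limits of offline RL with linear function approximation? In *ICLR*, 2021.

[22] A. Zanette. Exponential lower bounds for batch reinforcement learning: Batch RL can be exponentially harder than online RL. In *ICML*, 2021.

[23] A. Zanette, A. Lazaric, M. J. Kochenderfer, and E. Brunskill. Limiting extrapolation in linear approximate value iteration. In *NeurIPS*, 2019.
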